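\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\KK}{\widetilde{\mathbf K}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\journal{}
\begin{document}
\begin{frontmatter}
\title{The Hidden Loss of ADMM for the Kernel Support Vector Machine with 0-1 Soft Margin Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating direction method of multipliers (ADMM) for the kernel support vector machine with 0-1 soft margin loss ($L_{0/1}$-KSVM) was designed to avoid surrogate losses. We show that it creates a surrogate of its own. The classifier can come to rest while the multipliers keep cycling, and their time averages are then the slopes of the continuous loss $\ell_\star(t)=\frac12\sum_{j\ge1}\min\{t_+,1/j\}^2$. In the large-sample limit, the regular rest points of the published algorithm are exactly the regular critical points of the regularized $\ell_\star$-risk. With enough proximal damping, the classifier settles near a stationary point of the $\ell_\star$-objective for every data set and every start, with a residual bound free of sample size and dimension. For a small ADMM penalty the rest points approach the hinge-loss SVM. For a large one they solve the 0-1 problem with the wrong parameter, $\pi^2C/12$ in place of $C$. On large samples from smooth distributions, we prove that plain ADMM is attracted to this wrong solution.
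\end{abstract}
\end{frontmatter}

\section{Introduction}
The support vector machine (SVM) of Cortes and Vapnik [1] balances the width of a margin against the violations of that margin. Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in\mathbb N_m:=\{1,\dots,m\}$, be the data, and let $\HH$ be a reproducing kernel Hilbert space. If violations are simply counted, the problem reads
\begin{equation}\label{model}
\min_{f\in\HH}\ \frac12\|f\|^2+C\sum_{i=1}^m\ell_{0/1}(1-y_if(\mathbf x_i)),
\end{equation}
where $\ell_{0/1}(u)$ is $1$ for $u>0$ and $0$ otherwise. Because of the discontinuity, \eqref{model} has traditionally been treated by integer programming [2], or replaced by a problem with a continuous surrogate such as the hinge loss [1] or the ramp loss [3].

A more recent strategy keeps the discontinuity and uses its proximal operator inside ADMM. Wang et al.\ [4] introduced it for linear classifiers. Liu et al.\ [5] built the kernel model $L_{0/1}$-KSVM and its working set algorithm $L'_{0/1}$-ADMM, and related algorithms cover a bias term [6] and multiple kernels [7]. The convergence theorems of these papers show that the limit of the primal-dual sequence, if there is one, is a proximal stationary (P-stationary) point. General convergence theorems for non-convex splitting [8,9] need a penalty that is large compared with the inverse of the smallest eigenvalue of the kernel matrix, and the guarantees in [10] concern a different algorithm. Non-convex ADMM is also known to have cycles [11]. These results do not describe a run whose multipliers fail to converge, although such a run still returns a classifier. The runs in [5], for instance, are stopped after at most 100 iterations.

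We therefore ask: \emph{which objective does the classifier minimize when the multipliers do not converge?} The answer is \eqref{model} with $\ell_{0/1}(u)$ replaced by $\ell_\star(u/\tau)$, where $\tau=\sqrt{2C/\sigma}$, $\sigma$ is the ADMM penalty, and
\begin{equation}\label{hidden}
\ell_\star(t)=\frac12\sum_{j=1}^\infty\min\{t_+,1/j\}^2 .
\end{equation}
This loss rises continuously from $0$ at $t=0$ to $\pi^2/12$ at $t=1$, and is constant afterwards. Our contributions make the answer precise.

\noindent(i) We determine where the classifier of the unmodified $L'_{0/1}$-ADMM can settle. Theorem \ref{settle} gives a quantitative necessary condition on every data set. Theorem \ref{rest} gives a necessary and sufficient condition on large samples.

\noindent(ii) With proximal damping, the algorithm descends the $\ell_\star$-objective and settles near one of its stationary points (Theorem \ref{damped}). Nothing is assumed about the data, the start, $C$ or $\sigma$.

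\noindent(iii) As $\tau\to\infty$ the rest points become the hinge-loss SVM. As $\tau\to0$ they become critical for the population form of \eqref{model} with $C$ multiplied by $\pi^2/12$ (Corollary \ref{limits}). Plain ADMM follows the latter objective without added damping (Theorem \ref{plain}).

The closest earlier link between the 0-1 loss and a surrogate is due to Zhang, Xiu and Qi [12]: a local minimizer of the linear 0-1 model is a local minimizer of a suitably tuned ramp-loss model. The points found here need not be local minimizers of the 0-1 model. We borrow several ideas. Time averages of integrate-and-fire units are known to solve sparse coding problems [13]. The level-crossing argument for Theorem \ref{damped}(ii) is standard in stochastic approximation [14,15], and our enlarged subdifferential is a conservative field in the sense of [16]. Subgradient rates for semialgebraic functions appear in [17], but $\ell_\star$ has infinitely many kinks and ADMM never evaluates its subgradient.

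Section 2 recalls the algorithm, Section 3 states the results, and Section 4 works out two examples. The proofs are collected in the appendix.

\section{Preliminary knowledge}
The kernel $K$ of $\HH$ is continuous and positive semidefinite, with $K(\mathbf x,\mathbf x)\le1$. The extra input coordinate used in [5] is absorbed into $K$. Table \ref{notation} fixes the notation.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$g_i$, $\KK$ & $y_iK(\mathbf x_i,\cdot)$ and the matrix $[\langle g_i,g_j\rangle]$\\
$\Sigma_E$ & the operator $f\mapsto\sum_{i\in E}\langle f,g_i\rangle g_i$\\
$\tau$, $A$ & $\sqrt{2C/\sigma}$ and $\sigma\tau$\\
$c$, $s$, $\mu$ & $Cm$, $\sigma m$ and $Am$, so that $\mu=s\tau=2c/\tau$\\
$t_i(f)$ & the scaled violation $(1-y_if(\mathbf x_i))/\tau$\\
$h(z)$ & $z$ if $0<z\le1$, and $0$ otherwise\\
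$\Lambda$ & $\{0\}\cup\{1/j:j=1,2,\dots\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{$L_{0/1}$-KSVM and its ADMM}
Following [5], write $f=-\sum_i\alpha_ig_i$ and $\mathbf u=\mathbf e+\KK\alpha$, where $\mathbf e$ is the vector of ones. The augmented Lagrangian of \eqref{model} is
\[
L_\sigma=\tfrac12\alpha^\top\KK\alpha+C\|\mathbf u_+\|_0+\langle\lambda,\mathbf u-\mathbf e-\KK\alpha\rangle+\tfrac\sigma2\|\mathbf u-\mathbf e-\KK\alpha\|^2 .
\]
Given $(\alpha^k,\lambda^k)$ with classifier $f^k$, put
\[
t_i^k=t_i(f^k),\quad b^k=-\lambda^k/A,\quad z^k=t^k+b^k,\quad p_i^k=h(z_i^k).
\]
The working set is $T_k=\{i:0<z_i^k\le1\}$, and one iteration is
\begin{align*}
\mathbf u^{k+1}&=\tau(z^k-p^k),\\
\alpha^{k+1}&\in\arg\min_\alpha\ L_\sigma(\alpha,\mathbf u^{k+1},\lambda^k)+\tfrac\sigma2\|\alpha-\alpha^k\|^2_{D_k},\\
\lambda^{k+1}&=\lambda^k+\sigma(\mathbf u^{k+1}-\mathbf e-\KK\alpha^{k+1}).
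\end{align*}
The first line is the proximal step of the 0-1 loss. The dual step-size is $1$ throughout, as in the kernel experiments of [5]. We consider three versions.
\begin{itemize}
\item \emph{$L'_{0/1}$-ADMM} [5] takes $D_k=-\KK_{\overline T_k}^\top\KK_{\overline T_k}$, where $\KK_{\overline T_k}$ consists of the rows outside $T_k$. It resets $\lambda_i^{k+1}$ to $0$ for $i\notin T_k$.
\item \emph{Damped $L'_{0/1}$-ADMM} adds $(\rho/\sigma)\KK$ to this $D_k$. In other words, it adds $\frac\rho2\|f-f^k\|^2$ to the subproblem.
\item \emph{Plain ADMM} takes $D_k=0$ and has no reset.
\end{itemize}

\subsection{Reduced form and P-stationary points}
Let $E_k=T_k$ for the first two versions and $E_k=\mathbb N_m$ for the third. Let $\rho=0$ when there is no damping.

\begin{lemma}\label{reduce}
With $G^k=A\sum_ip_i^kg_i$, all three versions satisfy
\begin{align}
((1+\rho)I+\sigma\Sigma_{E_k})(f^{k+1}-f^k)&=G^k-f^k,\label{r1}\\
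b_i^{k+1}&=p_i^k+(t_i^{k+1}-t_i^k)1_{E_k}(i),\label{r2}\\
f^{k+1}+\rho(f^{k+1}-f^k)&=A\textstyle\sum_ib_i^{k+1}g_i.\label{r3}
\end{align}
In particular,
\begin{equation}\label{clock}
z_i^{k+1}=h(z_i^k)+v_i^k,\qquad |v_i^k-t_i^{k+1}|\le|t_i^{k+1}-t_i^k|.
\end{equation}
\end{lemma}

In this notation, the P-stationary points of [5] with proximal parameter $1/\sigma$ are the functions $f=A\sum_ia_ig_i$ for which every pair $(t_i(f),a_i)$ lies in
\[
\Gamma_0=(\{0\}\times[0,1])\cup\big((\mathbb R\setminus(0,1])\times\{0\}\big).
\]
Thus P-stationarity requires the band $0<t_i(f)\le1$ to contain no data.

\section{The hidden loss}
\subsection{Averaging the multipliers}
Suppose that a sample in the band has a constant violation $t$. By \eqref{clock}, its weight $p_i^k$ runs periodically through $0,t,2t,\dots,\lfloor1/t\rfloor t$. The mean weight is
\[
\phi(t)=\tfrac t2\lfloor1/t\rfloor\quad(t>0),\qquad\phi(t)=0\quad(t\le0).
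\]
Since $\lfloor1/t\rfloor=\sum_{j\ge1}1\{t\le1/j\}$ for $t>0$, we have
\begin{equation}\label{phi}
\ell_\star(t)=2\int_0^t\phi,\qquad 2\int_0^1\phi=\frac{\pi^2}{12},\qquad \frac{1-t}2\le\phi(t)\le\frac12\quad(t>0).
\end{equation}
This suggests the objective
\[
F(f)=\frac12\|f\|^2+C\sum_{i=1}^m\ell_\star(t_i(f)).
\]
Let $\Gamma\subset\mathbb R^2$ be the union of the graph of $\phi$, the segment $\{0\}\times[0,1]$, and the segments $\{1/j\}\times[\frac{j-1}{2j},\frac12]$ that fill the other jumps. It is closed and contains $\Gamma_0$. Distances in $\mathbb R^2$ are taken in the maximum norm.

\begin{definition}
A function $f$ is \emph{$\star$-stationary} if $f=A\sum_ia_ig_i$ with $(t_i(f),a_i)\in\Gamma$ for all $i$. The set of these functions is denoted by $\mathcal S$.
\end{definition}

The set $\Gamma$ is the graph of the Clarke subdifferential of $\ell_\star/2$, except that the interval $[0,\frac12]$ at $t=0$ is enlarged to $[0,1]$. Hence $\mathcal S$ contains every local minimizer of $F$ and is never empty. The enlargement is needed because P-stationary points are fixed by the algorithm.

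\begin{lemma}\label{average}
Suppose that $z^{k+1}=h(z^k)+v^k$ and $|v^k-t|\le\ve$ for $0\le k<N-1$. Let $\bar p=\frac1N\sum_{k=0}^{N-1}h(z^k)$.

(i) If $0<D\le1$ and $|t|\ge D\ge2\ve$, then $\bar p$ is within $(2\ve+6/N)/D$ of the convex hull of $\phi([t-\ve,t+\ve])$.

(ii) In all cases, $\dist((t,\bar p),\Gamma)\le\sqrt{2\ve+6/N}$.
\end{lemma}

\subsection{Where $L'_{0/1}$-ADMM can settle}
\begin{theorem}\label{settle}
Run $L'_{0/1}$-ADMM on any data from any start. Let $\bar f$ and $\bar b$ be the averages of $f^k$ and $b^k$ over $k_0<k\le k_0+N$. Let $\ve_i$ be the difference between the largest and smallest $t_i^k$ for $k_0\le k\le k_0+N$. Then $\bar f=A\sum_i\bar b_ig_i$, and
\[
\dist\big((t_i(\bar f),\bar b_i),\Gamma\big)\le\ve_i+\sqrt{4\ve_i+6/N}\qquad(i\in\mathbb N_m).
\]
In particular, if $f^k$ converges, its limit is $\star$-stationary.
\end{theorem}

On large samples there is a converse. Let the data be independent draws from a distribution $P$. Keep $c$ and $s$ fixed as $m\to\infty$, so that $\tau$ and $\mu$ are fixed too. Write $g$ and $t(f)$ for the analogues of $g_i$ and $t_i(f)$ at a random $(\mathbf x,y)\sim P$, and put
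\[
\FF_\tau(f)=\tfrac12\|f\|^2+c\,\E\,\ell_\star(t(f)).
\]
Call $f$ \emph{regular} if $P(t(f)\in\Lambda)=0$. At such $f$, dominated convergence gives
\begin{equation}\label{grad}
\nabla\FF_\tau(f)=f-\mu\,\E[\phi(t(f))g].
\end{equation}
If the kernel is Gaussian and $\mathbf x$ has a density, every $f\ne0$ is regular, being a non-constant analytic function.

\begin{definition}
A function $f$ is a \emph{rest point} if initial values $(\alpha^0,\lambda^0)$, possibly random and sample-dependent, can be chosen so that $L'_{0/1}$-ADMM satisfies $\|f^k-f\|\to0$ in probability as $m\to\infty$, for every fixed $k\ge0$.
\end{definition}

\begin{theorem}\label{rest}
A regular $f$ is a rest point if and only if $\nabla\FF_\tau(f)=0$. In contrast, no regular $f\ne0$ is a limit in probability of P-stationary points with parameter $1/\sigma$.
\end{theorem}

To describe the extreme values of $\tau$, let
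\[
L(f)=P(yf(\mathbf x)<1),\qquad \FF_0(f)=\frac12\|f\|^2+\frac{\pi^2}{12}\,c\,L(f).
\]
The population form of \eqref{model} is $\frac12\|f\|^2+cL(f)$, without the factor $\pi^2/12$. We use the following smoothness condition.

\medskip\noindent
\textbf{(A)} The set $W\subset\HH$ is bounded, and for some $r_0>0$ the function $L$ has a bounded Lipschitz gradient on the $r_0$-neighborhood of $W$.
\medskip

For example, take the Gaussian kernel and smooth class densities on a cube. Suppose that $f$ does not take the values $\pm1$ on the boundary of the cube or at a critical point inside it. By the implicit function theorem, (A) then holds on a small ball around $f$.

\begin{corollary}\label{limits}
(i) Let $f_{\rm h}$ minimize the hinge objective $\frac12\|f\|^2+\frac\mu2\E(1-yf(\mathbf x))_+$. Every regular rest point satisfies $\|f-f_{\rm h}\|\le\mu(2+\mu)/(4\tau)$.

(ii) Assume (A), fix $c$, and let $\tau\to0$. The rest points in $W$ satisfy $\|\nabla\FF_0(f)\|=O(\tau)$ uniformly.
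\end{corollary}

At a critical point $f$ of the intended objective, $\nabla\FF_0(f)=(1-\pi^2/12)f$. So for small $\tau$ the rest points in $W$ stay a fixed distance away from each nonzero critical point of the intended objective in $W$.

\subsection{Convergence analysis with damping}
We measure stationarity by
\[
\res_\beta(f)=\min\Big\{\Big\|f-A\sum_ia_ig_i\Big\|:\ \dist((t_i(f),a_i),\Gamma)\le\beta\ \text{ for all }i\Big\}.
\]

\begin{theorem}\label{damped}
There are absolute constants $c_0,\delta_0>0$ such that the following holds for damped $L'_{0/1}$-ADMM, with any data, any $C,\sigma>0$ and any start. Put
\[
\theta=1/(1+\rho),\qquad\delta=3\theta(1+s),\qquad\beta=4\delta^{1/8},
\]
and assume $\delta\le\delta_0$.

(i) The iterates enter the ball $\|f\|\le2\mu$ and stay there. If $f^{k_0}$ is in this ball and $k_1\ge k_0$, then
\[
F(f^{k_1})+\frac\theta2\sum_{k=k_0}^{k_1-1}\res_\beta(f^k)^2\le F(f^{k_0})+c_0\frac{\mu(\mu+\tau)}{\log(1/\delta)}\big(1+\theta(k_1-k_0)\big).
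\]

(ii) Fix the data, $C$, $\sigma$ and $\ve>0$. For all sufficiently large $\rho$, every run has a point $f^\star\in\mathcal S$ with $\limsup_k\|f^k-f^\star\|\le\ve$.
\end{theorem}

For given $c$ and $s$, the error term in (i) does not depend on $m$, $n$ or the kernel.

\subsection{Convergence analysis of plain ADMM}
Plain ADMM damps itself when $\tau$ is small, because the many samples outside the band resist any change of $f$. We return to random data and write $\Sigma_Pf=\E[\langle f,g\rangle g]$.

\medskip\noindent
\textbf{(B)} The support $\Omega$ of $\mathbf x$ is compact, and as $s\to\infty$,
\[
\mathcal N(s):=\sup_{\mathbf x\in\Omega}s\,\langle K(\mathbf x,\cdot),(I+s\Sigma_P)^{-1}K(\mathbf x,\cdot)\rangle\le s^{o(1)}.
\]

The quantity $\mathcal N$ is the population form of the maximal degrees of freedom of [18]. It is bounded when $\dim\HH<\infty$. Condition (B) also holds for the Gaussian kernel when $\Omega$ is a cube and $\mathbf x$ has a density bounded below on it. To see this, note that
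\[
\mathcal N(s)=\sup_{\mathbf x\in\Omega,\ f\ne0}\frac{f(\mathbf x)^2}{\|f\|^2/s+\E f^2}.
\]
The Gaussian space embeds in every Sobolev space $H^j(\Omega)$. For $a=n/(2j)<1$, the Gagliardo--Nirenberg inequality $\|f\|_\infty\le{\rm const}\cdot\|f\|_{H^j}^a\|f\|_{L^2}^{1-a}$ [19, Chapter 5] therefore gives $\mathcal N(s)=O(s^a)$, and $a$ can be arbitrarily small.

\begin{theorem}\label{plain}
Assume (A) and (B), and fix $c,B_0,\ve>0$. For every sufficiently small $\tau$, almost surely for all large $m$, every run of plain ADMM with $\lambda^0=0$ and $\|\alpha^0\|_1\le B_0$ has the following properties.

(i) Whenever $f^0,\dots,f^k\in W$,
\[
\FF_0(f^k)+\frac1{2(1+s)}\sum_{j<k}\big(\|\nabla\FF_0(f^j)\|^2-\ve\big)\le\FF_0(f^0)+\ve .
\]

(ii) Suppose that $W$ is a closed ball of radius $r$ centered at a critical point $f^*$ of $\FF_0$, and that $\FF_0$ is $\kappa$-strongly convex on $W$. If $f^0\in W$ and $\FF_0(f^0)-\FF_0(f^*)\le\kappa r^2/10$, then the run stays in $W$ and $\limsup_k\|f^k-f^*\|\le\ve$.
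\end{theorem}

The order of limits matters. Here $\sigma/C$ is large and fixed while $m$ grows, whereas large-penalty convergence theorems fix the data first.

\section{Exactly solvable examples}
\begin{example}\label{two}\rm
Let $m=2$, $g_1=g_2=g$ with $\|g\|=1$, and $C=\sigma=1/4$. Then $\tau=\sqrt2$ and $A=\sqrt2/4$. Write $f=wg$. No P-stationary point with parameter $1/\sigma$ exists: $w=0$ leaves both samples in the band, and $w=1$ exceeds $2A$.

Start $L'_{0/1}$-ADMM at $\alpha^0=\lambda^0=(-\frac15,0)$. By Lemma \ref{reduce}, the two multipliers exchange their values at every step, and $w=\frac15$ forever. This is a strict local minimizer of $F$, whose derivative nearby is $w-(1-w)/4$. It is not stationary for \eqref{model}, which equals $(w^2+1)/2$ nearby.

From $\alpha^0=\lambda^0=0$ the multipliers move in phase, and $w$ cycles through $0,\frac13,\frac59$. Thus the damping in Theorem \ref{damped} cannot be omitted.
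\end{example}

\begin{example}\rm
Let $K(x,x')=xx'$, let $x$ be uniform on $[-1,1]$, and let $y$ be the sign of $x$, flipped with probability $\frac15$. For $f(x)=wx$ with $w>1$, we have $L=\frac15+\frac4{5w}$. With $c=80$, the intended objective has its global minimum at $w=4$, while $\FF_0$ has its minimum at
\[
w^*=4(\pi^2/12)^{1/3}\approx3.748 .
\]
Theorem \ref{plain}(ii) applies with $r=2$ and $\kappa=1$, and $\FF_0(4)-\FF_0(w^*)<0.1$. So for small $\tau$ and large $m$, plain ADMM started at the correct answer $w=4$ leaves it and settles near $w^*$.
\end{example}

\section{Conclusion}
The direct ADMM for $L_{0/1}$-KSVM carries an explicit surrogate loss. Its penalty $\sigma$ is therefore a parameter of the model as well as of the solver: it moves the loss between the hinge loss and $\pi^2/12$ times the 0-1 loss. For the undamped working set algorithm we have determined where the classifier can settle. We have not proved that it settles from a given start, and Example \ref{two} shows that it may fail to. Conditions that prevent the multipliers from synchronizing remain to be found, and so does an explicit sample size for Theorem \ref{plain}.

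\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
[1] C. Cortes, V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273--297.

[2] J. P. Brooks, Support vector machines with the ramp loss and the hard margin loss, Operations Research 59 (2011) 467--479.

[3] R. Collobert, F. Sinz, J. Weston, L. Bottou, Trading convexity for scalability, in: ICML, 2006, 201--208.

[4] H. Wang, Y. Shao, S. Zhou, C. Zhang, N. Xiu, Support vector machine classifier via $L_{0/1}$ soft-margin loss, arXiv:1912.07418.

[5] J. Liu, L.-W. Huang, Y.-H. Shao, W.-J. Chen, C.-N. Li, Nonlinear kernel support vector machine with 0-1 soft margin loss, arXiv:2203.00399.

[6] R. Lin, Y. Yao, Y. Liu, Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss, arXiv:2306.13991.

[7] B. Zhu, Y. Shi, MKL-$L_{0/1}$-SVM, arXiv:2308.12016.

[8] G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, SIAM Journal on Optimization 25 (2015) 2434--2460.

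[9] M. Mo, Q. Ye, Splitting method for support vector machine with lower semi-continuous loss, arXiv:2208.12522.

[10] P. Zhang, N. Xiu, H.-D. Qi, Sparse SVM with hard-margin loss: a Newton-augmented Lagrangian method in reduced dimensions, arXiv:2307.16281.

[11] Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, Appendix C.

[12] P. Zhang, N. Xiu, H. Qi, Local duality for sparse support vector machines, arXiv:2601.20170.

[13] P. T. P. Tang, T.-H. Lin, M. Davies, Sparse coding by spiking neural networks: convergence theory and computational results, arXiv:1705.05475.

[14] M. Bena\"im, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM Journal on Control and Optimization 44 (2005) 328--348.

[15] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Foundations of Computational Mathematics 20 (2020) 119--154.

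[16] J. Bolte, E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, Mathematical Programming 188 (2021) 19--51.

[17] E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.

[18] F. Bach, Sharp analysis of low-rank kernel matrix approximations, in: COLT, 2013.

[19] R. A. Adams, J. J. F. Fournier, Sobolev Spaces, 2nd ed., Academic Press, 2003.
\par}

\appendix
\section{Proofs of all theorems}

\subsection{Proof of Lemma \ref{reduce}}
For $f=-\sum_i\alpha_ig_i$, the $i$th coordinate of $\mathbf u^{k+1}-\mathbf e-\KK\alpha+\lambda^k/\sigma$ is $-\tau(t_i(f)-t_i^k+p_i^k)$. At $f=f^{k+1}$ this gives \eqref{r2} on $E_k$. Outside $E_k$ both sides of \eqref{r2} vanish.

Since $p_i^k=0$ outside $T_k$, the negative part of $D_k$ cancels the squares with $i\notin E_k$. Up to a constant, the subproblem therefore minimizes
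\[
\frac12\|f\|^2+\frac\rho2\|f-f^k\|^2+\frac{\sigma\tau^2}2\sum_{i\in E_k}(t_i(f)-t_i^k+p_i^k)^2 .
\]
Its minimizer $f^{k+1}$ is unique even if $\KK$ is singular. As $\nabla t_i=-g_i/\tau$, the optimality condition is \eqref{r3}. Substituting \eqref{r2} gives \eqref{r1}, and adding $t_i^{k+1}$ to \eqref{r2} gives \eqref{clock}. \hfill$\Box$

\subsection{Proof of Lemma \ref{average}}
(i) If $t\le-D$, then $h(z^{k+1})\le(h(z^k)-D/2)_+$. At most $1+2/D\le3/D$ terms are nonzero, so $\bar p\le3/(ND)$, while $\phi$ vanishes on $[t-\ve,t+\ve]$.

If $t\ge D$, then every $v^k\ge D/2$. Cut the list $h(z^0),\dots,h(z^{N-1})$ just before each zero. Apart from the first and the last, every piece has the form $0,S_1,\dots,S_q$ with $q\ge0$. Here $S_j$ is a sum of $j$ consecutive inputs $v^k$, and $S_q\le1<S_{q+1}$. Thus
\[
q(t-\ve)\le1<(q+1)(t+\ve),
\]
so some $t'\in[t-\ve,t+\ve]$ has $\lfloor1/t'\rfloor=q$. Both $\phi(t')$ and the mean of the piece lie in $[q(t-\ve)/2,q(t+\ve)/2]$. They differ by at most $q\ve\le2\ve/D$. The first and last pieces each contain at most $1+2/D\le3/D$ terms, all in $[0,1]$. Averaging over the pieces proves (i).

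(ii) Let $D=\sqrt{2\ve+6/N}$. If $D\ge1$, use the point $(t,\phi(t))\in\Gamma$. If $|t|\le D$, use $(0,\bar p)\in\Gamma$. Otherwise $|t|>D\ge D^2\ge2\ve$, and (i) puts $\bar p$ within $D$ of the convex hull. Since $\Gamma$ fills the jumps of $\phi$, each value in this hull is attained by $\Gamma$ above $[t-\ve,t+\ve]$. \hfill$\Box$

\subsection{Proof of Theorem \ref{settle}}
Averaging \eqref{r3} with $\rho=0$ gives the formula for $\bar f$. By \eqref{clock}, Lemma \ref{average}(ii) applies to $z_i^{k_0},\dots,z_i^{k_0+N-1}$ with $t=t_i(\bar f)$ and $\ve=2\ve_i$. By \eqref{r2}, the resulting average differs from $\bar b_i$ by at most $\ve_i$. For the last assertion, take $k_0=N\to\infty$, pass to a subsequence along which $\bar b$ converges, and use that $\Gamma$ is closed. \hfill$\Box$

\subsection{Proof of Theorem \ref{rest}}
All limits as $m\to\infty$ are in probability, and $t_i=t_i(f)$.

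\emph{Sufficiency.} Let $q_i=\lfloor1/t_i\rfloor$ if $t_i>0$, and $q_i=0$ otherwise. Given the sample, draw $J_i$ independently and uniformly from $\{0,\dots,q_i\}$, and put
\[
\hat b_i^k=t_i\cdot\big((J_i+k)\bmod(q_i+1)\big),\qquad\hat z_i^k=\hat b_i^k+t_i .
\]
Then $h(\hat z_i^k)=\hat b_i^{k+1}$, and $\hat b_i^k\in[0,1]$ has conditional mean $\phi(t_i)$. By the law of large numbers and \eqref{grad}, $A\sum_i\hat b_i^kg_i\to f$ for each $k$.

Start at $\alpha^0=\lambda^0=-A\hat b^0$. We show by induction that $f^k\to f$ and $\frac1m\sum_i|b_i^k-\hat b_i^k|\to0$. Both hold for $k=0$. If they hold for $k$, then $\frac1m\sum_i|z_i^k-\hat z_i^k|\to0$. For $0<\xi\le1$ we have
\[
|h(z)-h(\hat z)|\le|z-\hat z|/\xi+1\{\dist(\hat z,\{0,1\})\le\xi\}.
\]
Each $\hat z_i^k$ is a positive integer multiple of $t_i$, so by regularity it is almost surely neither $0$ nor $1$. Letting $m\to\infty$ and then $\xi\to0$ yields $\frac1m\sum_i|p_i^k-\hat b_i^{k+1}|\to0$. Hence $G^k\to f$. Now \eqref{r1} gives $\|f^{k+1}-f^k\|\le\|G^k-f^k\|\to0$, and \eqref{r2} completes the induction.

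\emph{Necessity.} Define
\begin{equation}\label{omega}
\omega_\beta(t)=\sup\{|a-\phi(t)|:\dist((t,a),\Gamma)\le\beta\}.
\end{equation}
Then $\omega_\beta\le1+\beta$, and $\omega_\beta(t)\to0$ as $\beta\to0$ for $t\notin\Lambda$. Fix $N$ and let $\beta=3/\sqrt N$. If $f$ is a rest point, Theorem \ref{settle} with $k_0=0$ shows that, with probability tending to one, every $(t_i,\bar b_i)$ is within $\beta$ of $\Gamma$. On this event,
\[
\Big\|\bar f-A\sum_i\phi(t_i)g_i\Big\|\le A\sum_i\omega_\beta(t_i).
\]
Letting $m\to\infty$ gives $\|\nabla\FF_\tau(f)\|\le\mu\,\E\,\omega_\beta(t(f))$. By regularity, the right side tends to zero as $N\to\infty$.

\emph{P-stationary points.} If $f_m$ is P-stationary, then $\|f_m\|\le A\,\#\{i:t_i(f_m)=0\}$. If also $f_m\to f$, then $\|f\|\le\mu P(|t(f)|\le\xi)$ for every $\xi>0$. Regularity forces $f=0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{limits}}
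(i) By Theorem \ref{rest}, $f=\mu\E[\phi(t(f))g]$, so $\|f\|\le\mu/2$. The hinge objective is $1$-strongly convex and has at $f$ the subgradient
\[
f-\tfrac\mu2\E[1\{t(f)>0\}g]=\mu\E\big[(\phi(t(f))-\tfrac12 1\{t(f)>0\})g\big].
\]
Its norm bounds $\|f-f_{\rm h}\|$. By \eqref{phi}, this norm is at most $\frac\mu2\E\,t(f)_+\le\mu(1+\mu/2)/(2\tau)$.

(ii) Let $W^+$ be the $r_0/2$-neighborhood of $W$. For small $\tau$, $f\in W^+$ and $|v|\le4$, we have $P(t(f)>v)=L(f/(1-\tau v))$, and (A) applies at this point. Hence there is a constant $B$, independent of $\tau$, such that
\begin{equation}\label{density}
t(f)\text{ has a density at most }B\tau\text{ on }(-4,4)\qquad(f\in W^+).
\end{equation}
In particular, $f$ is regular. By \eqref{phi} and Fubini's theorem,
\[
\E\,\ell_\star(t(f))=\int_0^12\phi(v)\,L\Big(\frac f{1-\tau v}\Big)\,dv .
\]
Differentiating under the integral and using $2\int_0^1\phi=\pi^2/12$, we obtain
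\begin{equation}\label{close}
|\FF_\tau-\FF_0|+\|\nabla\FF_\tau-\nabla\FF_0\|=O(\tau)\quad\text{uniformly on }W^+.
\end{equation}
Theorem \ref{rest} finishes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{damped}(i)}
We take $\delta_0$ small enough for the numerical inequalities below, and write $M=\mu(\mu+\tau)$.

\emph{Step 1: slow motion.} Since $\|G^k\|\le\mu$, equation \eqref{r1} gives $\|f^{k+1}-f^k\|\le\theta(\mu+\|f^k\|)$. Using \eqref{r1} again, with $\|\sigma\Sigma_{T_k}\|\le s$ and $\theta s\le\frac14$, we get
\[
\|f^{k+1}\|\le(1-\tfrac34\theta)\|f^k\|+\tfrac54\theta\mu .
\]
So the ball of radius $2\mu$ is reached and is invariant. Inside it, $\|f^{k+1}-f^k\|\le3\theta\mu$ and $|t_i^{k+1}-t_i^k|\le\delta$.

\emph{Step 2: one window.} Let $\mathcal D$ be the set of powers of two in $[\delta^{-1/2},\delta^{-3/4}]$. Fix $N\in\mathcal D$ and $k\ge k_0$. Put $w=N\delta$, so that $1/N\le w\le\delta^{1/4}$, and let
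\[
a_i=\frac1N\sum_{j=1}^Nb_i^{k+j},\qquad\bar f=\frac1N\sum_{j=0}^{N-1}f^{k+j},\qquad R=A\sum_ia_ig_i-\bar f .
\]
By \eqref{r3}, $f^{k+N}-f^k=N\theta R$, so $\|R\|\le3\mu$. The iterates $f^k,\dots,f^{k+N}$ are within $w\mu$ of one another.

Lemma \ref{average} applies to $z_i^k,\dots,z_i^{k+N-1}$ with $\ve=2w$ and with either $t=t_i^k$ or $t=t_i^{k+N}$. By \eqref{r2}, $a_i$ is within $\delta$ of the average in that lemma. Since $\delta+\sqrt{10w}\le\beta$, part (ii) gives $\res_\beta(f^k)\le\|R\|+w\mu$.

Using $2C=A\tau$ and \eqref{phi}, we find
\begin{multline*}
F(f^{k+N})-F(f^k)=\Big\langle\frac{f^k+f^{k+N}}2-\bar f-R,\ N\theta R\Big\rangle\\
+A\tau\sum_i\int_{t_i^k}^{t_i^{k+N}}(\phi(v)-a_i)\,dv .
\end{multline*}
Let $e_i$ be the absolute value of the $i$th integral divided by $w$. As $A\tau\delta=3\theta M/m$, it follows that
\begin{equation}\label{window}
\frac{F(f^{k+N})-F(f^k)}N+\frac\theta2\res_\beta(f^k)^2\le\theta M\Big(4w+\frac3m\sum_ie_i\Big).
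\end{equation}

\emph{Step 3: the error at the kinks.} Let $j_0=\lfloor\delta^{-1/16}\rfloor$ and $\Lambda'=\{0\}\cup\{1/j:j\le j_0\}$. Distinct points of $\Lambda'$ are at least $\delta^{1/8}>9w$ apart. Let $d(t)=\min\{1,\dist(t,\Lambda')\}$. Let $D$ be the larger of $d(t_i^k)$ and $d(t_i^{k+N})$, attained at the endpoint $t$.

If $D\le4w$, both endpoints are within $D$ of the same point of $\Lambda'$. Since $|\phi-a_i|\le2$, we get $e_i\le4D/w$.

If $D>4w$, the interval $J=[t-2w,t+2w]$ contains the range of integration and misses $\Lambda'$. By Lemma \ref{average}(i), $a_i$ is within $\delta+10w/D$ of the convex hull of $\phi(J)$. The oscillation of $\phi$ on $J$ is zero if $J\subset(-\infty,0)$, and is at most $1/j_0$ if $J\subset(0,1/j_0)$, by \eqref{phi}. In the remaining case $\phi$ is linear on $J$ with slope at most $1/(2t)\le1/(2D)$, so its oscillation is at most $2w/D$. Thus $e_i\le13w/D+1/j_0$.

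With $\chi(x)=\min\{x,1/x\}$ and $\chi(0)=0$, both cases give
\begin{equation}\label{kink}
e_i\le64\chi\big(d(t_i^k)/w\big)+64\chi\big(d(t_i^{k+N})/w\big)+1/j_0 .
\end{equation}

\emph{Step 4: averaging over window lengths.} Sum \eqref{window} over $k_0\le k<k_1$. The differences of $F$ add up to $\frac1N\sum_{j=0}^{N-1}(F(f^{k_1+j})-F(f^{k_0+j}))$. This is within $6w\mu^2$ of $F(f^{k_1})-F(f^{k_0})$, because $F$ is $3\mu$-Lipschitz on the ball.

Insert \eqref{kink} and replace $k+N$ by $k$ in its second term. Since $\chi\le1$, this changes the summed right side by $O(\theta MN)=O(Mw)$. Finally, average over $N\in\mathcal D$. For every $x\ge0$, two geometric series give
\[
\sum_{N\in\mathcal D}\chi\big(x/(N\delta)\big)\le4 .
\]
The total error is therefore at most an absolute constant times
\[
M\delta^{1/4}+M\theta(k_1-k_0)\big(\delta^{1/16}+1/|\mathcal D|\big).
\]
As $|\mathcal D|\ge\frac14\log_2(1/\delta)-1$, the claim follows. \hfill$\Box$

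\subsection{Proof of Theorem \ref{damped}(ii)}
We work in the compact ball $\mathcal B$ of radius $2\mu$ in the span of the $g_i$. The set $\mathcal S\subset\mathcal B$ is compact because $\Gamma$ is closed.

It is also countable. Partition $\mathbb R$ into the points of $\Lambda$ and the complementary open intervals, on each of which $\phi$ is nondecreasing. Suppose $f,f'\in\mathcal S$ have weights $a,a'$, and that $t_i(f)$ and $t_i(f')$ lie in the same part for every $i$. Then
\[
\|f-f'\|^2=-A\tau\sum_i(a_i-a_i')(t_i(f)-t_i(f'))\le0 .
\]
So each of the countably many choices of parts allows at most one point of $\mathcal S$.

Let $Z\subset\mathcal B\setminus\mathcal S$ be compact. By compactness, there is $c_Z>0$ with $\res_\beta\ge c_Z$ on $Z$ for all small $\beta$. If $\rho$ is large and $f^k\in Z$ for $k_0\le k<k_1$, part (i) gives
\begin{equation}\label{drop}
F(f^{k_1})\le F(f^{k_0})-\tfrac14c_Z^2\theta(k_1-k_0)+o(1),
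\end{equation}
where $o(1)\to0$ as $\rho\to\infty$, uniformly over runs and times.

Fix $\ve'>0$. If $\dist(f^{k_0},\mathcal S)\ge\ve'$, the next $\lfloor\ve'/(6\theta\mu)\rfloor$ iterates stay at distance at least $\ve'/2$ from $\mathcal S$. By \eqref{drop}, $F$ falls during these steps by at least some $\gamma>0$ that is independent of the large parameter $\rho$.

The set $F(\mathcal S)$ is countable and compact. We can therefore choose finitely many closed intervals of positive length that miss it, such that every subinterval of $F(\mathcal B)$ of length $\gamma$ contains one of them. Apply \eqref{drop} to their preimages in $\mathcal B$. A single step changes $F$ by $o(1)$, so for large $\rho$ the sequence $F(f^k)$ cannot cross any of these intervals upward. It thus crosses each of them downward at most once. Hence $\dist(f^k,\mathcal S)\ge\ve'$ for only finitely many $k$.

When $3\theta\mu<\ve'$, the tail of the run lies in one connected component of the closed $2\ve'$-neighborhood of $\mathcal S$, and this component meets $\mathcal S$. For small $\ve'$, all such components have diameter at most $\ve$. Otherwise a Hausdorff limit of them would be a connected subset of $\mathcal S$ with more than one point, contradicting countability. \hfill$\Box$

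\subsection{Proof of Theorem \ref{plain}}
Here $s=2c/\tau^2$ and $\mu=2c/\tau$. Asymptotic notation refers to $\tau\to0$ and is uniform over runs, times and large $m$. We write $\widetilde O(\tau^a)$ for a quantity bounded by $\tau^{a-o(1)}$. With $B$ from \eqref{density}, set
\begin{gather*}
B_1=8cB+1,\qquad\nu=\sqrt{2\mathcal N(s)/s},\qquad\zeta=\nu\big(B_0+B_1(3+\log(1+s))\big),\\
\delta=\nu\zeta/\tau,\qquad N=\lceil\tau^{-1/2}\rceil,\qquad\beta=\sqrt{2(N+1)\delta+6/N}.
\end{gather*}
By (B), the numbers $\nu,\zeta,\delta$ are $\widetilde O(\tau)$, and $\beta=\widetilde O(\tau^{1/4})$.

\emph{Step 1: properties of the sample.} Let $Q=(I+\sigma\Sigma_{\mathbb N_m})^{-1}$ and $\|f\|_Q^2=\langle f,Qf\rangle$. Then $(1+s)^{-1}I\preceq Q\preceq I$. Almost surely $\Sigma_{\mathbb N_m}/m\to\Sigma_P$ in operator norm. So for large $m$ we have $Q\preceq2(I+s\Sigma_P)^{-1}$, which gives $\|K(\mathbf x,\cdot)\|_Q\le\nu$ on $\Omega$.

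Next consider $\omega_\beta$ from \eqref{omega}. The union of $[0,\sqrt\beta]$ and the closed $\beta$-neighborhood of $\Lambda$ consists of finitely many intervals of total length $O(\sqrt\beta)$. At any other $t$, the function $\phi$ is linear on $[t-\beta,t+\beta]$ with slope at most $1/(2\sqrt\beta)$. Hence on $[-2,2]$ the function $\omega_\beta$ is bounded by a step function with integral $O(\sqrt\beta)$. The same holds with $\delta$ in place of $\beta$.

Bounded subsets of $\HH$ are relatively compact in $C(\Omega)$. For bounded Lipschitz $\psi$, the sample means of $\psi(t(f))$ and $\psi(t(f))g$ therefore converge almost surely, uniformly over $f\in W^+$. By \eqref{density} and approximation from above and below, the same is true for Riemann integrable $\psi$ supported in $[-2,2]$. Thus almost surely, for large $m$ and all $f\in W^+$,
\begin{gather}
A\,\#\{i:|t_i(f)|\le2\}\le B_1,\qquad A\sum_{|t_i(f)|\le2}\omega_\beta(t_i(f))=O(\sqrt\beta),\label{s1}\\
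\Big\|f-A\sum_i\phi(t_i(f))g_i-\nabla\FF_\tau(f)\Big\|\le\tau^2 .\label{s2}
\end{gather}

\emph{Step 2: slow motion.} Equation \eqref{r1} reads $f^{k+1}-f^k=Q(G^k-f^k)$. We claim that if $f^0,\dots,f^k\in W^+$, then
\begin{equation}\label{slow}
\begin{gathered}
T_k\subset\{i:|t_i^k|\le1+\delta\},\qquad\|f^{k+1}-f^k\|\le\zeta,\\
|t(f^{k+1})-t(f^k)|\le\delta\ \text{ on }\Omega\times\{\pm1\}.
\end{gathered}
\end{equation}
Assume the claim for all smaller indices. By $b^0=0$ and \eqref{r2}, we have $b_i^k\in[-\delta,1+\delta]$, which gives the inclusion. Then \eqref{s1} yields $\|G^j\|_Q\le B_1\nu$ for $j\le k$. Also $\|f^0\|_Q\le B_0\nu$, and
\[
f^k=(I-Q)^kf^0+\sum_{j<k}Q(I-Q)^jG^{k-1-j}.
\]
These operators commute with $Q$, so their norms are the same in $\|\cdot\|_Q$ as in $\|\cdot\|$. On $[(1+s)^{-1},1]$ the function $x(1-x)^j$ is at most $1/(j+1)$, and for $j\ge s$ it is largest at the left endpoint. Hence $\sum_j\|Q(I-Q)^j\|\le2+\log(1+s)$, and $\|G^k-f^k\|_Q\le\zeta$. The two remaining bounds in \eqref{slow} follow from $Q\preceq I$ and the Cauchy--Schwarz inequality for $\|\cdot\|_Q$.

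\emph{Step 3: the moving average takes gradient steps.} Suppose $f^0,\dots,f^k\in W$. Since $(N+1)\zeta=o(1)$, Step 2 applies to the next $N$ iterates as well. Let $\bar f^k$ and $\bar p^k$ be the averages of $f^j$ and $p^j$ over $k\le j<k+N$. Then $\|\bar f^k-f^k\|=o(1)$, and
\[
\bar f^{k+1}-\bar f^k=Q\Big(A\sum_i\bar p_i^kg_i-\bar f^k\Big).
\]
By Lemma \ref{average}(ii), each $(t_i(\bar f^k),\bar p_i^k)$ is within $\beta$ of $\Gamma$. If $|t_i(\bar f^k)|>2$, then \eqref{slow} gives $\bar p_i^k=0=\phi(t_i(\bar f^k))$. Put $V=\nabla\FF_\tau(\bar f^k)$. From \eqref{s1} and \eqref{s2},
\[
\bar f^{k+1}-\bar f^k=-Q(V-\xi),\qquad\|\xi\|_Q=O(\nu\sqrt\beta+\tau^2)=o(\tau).
\]

\emph{Step 4: descent.} This step changes $t$ by at most $\delta$ on $\Omega\times\{\pm1\}$. By \eqref{density}, the error in linearizing the loss term of $\FF_\tau$ is at most
\[
2c\delta\,\E\big[\omega_\delta(t(\bar f^k))1\{|t(\bar f^k)|\le2\}\big]=O(\tau\delta^{3/2})=o(\tau^2).
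\]
Since $Q^2\preceq Q$, it follows that
\begin{align*}
\FF_\tau(\bar f^{k+1})-\FF_\tau(\bar f^k)&\le-\langle V,Q(V-\xi)\rangle+\tfrac12\|V-\xi\|_Q^2+o(\tau^2)\\
&=-\tfrac12\|V\|_Q^2+\tfrac12\|\xi\|_Q^2+o(\tau^2)\\
&\le-\frac{\|\nabla\FF_0(f^k)\|^2-o(1)}{2(1+s)} .
\end{align*}
The last line uses \eqref{close} and (A), which also give $\FF_\tau(\bar f^k)=\FF_0(f^k)+o(1)$. Summing proves (i).

For (ii), put $U_k=\FF_\tau(\bar f^k)-\FF_0(f^*)$. Strong convexity gives $\|\nabla\FF_0(f)\|^2\ge2\kappa(\FF_0(f)-\FF_0(f^*))$ on $W$. As long as the run stays in $W$, the descent inequality therefore yields
\[
U_{k+1}\le\Big(1-\frac\kappa{1+s}\Big)U_k+\frac{o(1)}{1+s}.
\]
Iterating, we obtain
\[
\frac\kappa2\|f^k-f^*\|^2\le U_k+o(1)\le\Big(1-\frac\kappa{1+s}\Big)^k\frac{\kappa r^2}{10}+o(1).
\]
For small $\tau$ this gives $\|f^k-f^*\|\le r/2$, and then $f^{k+1}\in W$ by \eqref{slow}. By induction the run never leaves $W$, and $\limsup_k\|f^k-f^*\|=o(1)$. \hfill$\Box$
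\end{document}
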